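# DERIVING LINEAR CAUSAL ABSTRACTION FROM THE COMPOSITION OF LEAST-CHANGE INTERVENTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Applications of causal abstraction usually assume that high-level variables occupy orthogonal linear subspaces of the low-level state. Without some such assumption, abstraction can be vacuous. Fan and Zhang showed that intervention composition forces a partition of coordinates given in advance. We show that it also produces the coordinates, if each intervention makes the smallest change that achieves its target. First, for analytic readouts of a noisy layered model, consistency with any acyclic high-level model forces orthogonal subspaces. This is a least-change form of the Beckers–Halpern conjecture. Second, composition is equivalent to orthogonal constructivity, both for analytic variables and for binary variables with regular connected analytic boundaries. Third, consider an arbitrary bijective alignment. If patching one variable never moves the state farther than patching everything, its interventions are exactly orthogonal subspace swaps. For continuous alignments, violating this inequality by a factor $1+\varepsilon$ costs $O(\varepsilon^{1/5}\log n)$ in width $n$, and no width-independent bound exists. Finally, $p+1$ random checks certify orthogonal constructivity throughout an analytic family with $p$ parameters.

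## 1 INTRODUCTION

A causal abstraction maps the states of a low-level structural causal model (SCM) to those of a high-level SCM so that interventions at the two levels agree. The mapping $\tau$ is constructive when its components read disjoint sets of low-level variables. Beckers & Halpern (2019) expected their notion of strong abstraction to force this property, given mild side conditions. Fan & Zhang (2026) found analytic counterexamples. They also identified a missing requirement: on suitable intervention domains, $\tau$ is constructive exactly when it preserves intervention composition.

These results take the low-level coordinates as given. In a neural network, the variables of interest need not be groups of neurons. Distributed alignment search (DAS) therefore rotates a layer before partitioning it (Geiger et al., 2024). Nothing in the definition of abstraction singles out rotations. Yet if arbitrary bijections are allowed, then under weak assumptions any network can be aligned with any algorithm. Sutter et al. (2025) call this the non-linear representation dilemma. Composition alone cannot resolve it, since interventions transported through any bijection compose exactly.

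We add one requirement: an intervention should change the state as little as its target allows. This idea underlies closest-world counterfactuals (Lewis, 1973) and counterfactual explanations (Wachter et al., 2018). Hard interventions satisfy it, because overwriting coordinates is the nearest-point map onto a cylinder. It refers to a distance, but to no basis, partition, or linear readout, and every continuous $\tau$ admits such interventions. We ask three questions. *(i) Does consistency under least-change interventions force a partition in some basis? (ii) Does their composition characterize such a partition? (iii) What survives when the mapping is arbitrary, or the changes are only nearly least?*

For the first question, acyclicity is enough. Of any two high-level variables, one has no effect on the other. If both are analytic functions of one layer, this one-sided constraint forces them to read orthogonal subspaces, even when it is imposed only on a small open set (Theorem 1). The readouts may be arbitrarily nonlinear within their subspaces.

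For the second, we obtain exact characterizations for analytic variables (Theorem 2) and for binary variables with analytic boundaries (Theorem 3).

For the third, write $I_j(x,x')$ for the state $x$ with variable $j$ patched in from $x'$. Least change becomes the inequality

$$|I_j(x,x')-x|\le|x'-x|.$$

Among all bijective alignments, it selects exactly the interventions used by DAS. For continuous alignments the conclusion is stable, with a loss that is only logarithmic in the width (Theorem 4).

## 2 PRELIMINARIES

The low-level state space is $\mathbb R^n$ with a fixed inner product. We use the standard one; any other is covered by a linear change of coordinates in the space being edited. The abstraction mapping $\tau=(\tau_1,\dots,\tau_m)$ is a surjection onto $\prod_j\mathcal Y_j$. It is *analytic* if each $\tau_j$ is a real-analytic map from $\mathbb R^n$ into some $\mathbb R^{d_j}$. For a high-level hard intervention $\alpha=(K\leftarrow b)$, put $C_\alpha=\{x:\tau_K(x)=b\}$, and let $\alpha\cdot y$ be $y$ with $y_K$ replaced by $b$.

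**Definition 2.1 (Least-change interventions).** Let $P_C(x)$ be the set of points of $C$ nearest to $x$, and write $P_\alpha=P_{C_\alpha}$. In an acyclic SCM $M_L$ with equations $x=f(x,e)$, the least-change implementation of $\alpha$ replaces these equations by

$$x\in P_\alpha(f(x,e)).\tag{1}$$

For a coordinate cylinder, (1) is the usual hard intervention. If $C_\alpha$ constrains one layer of a network, (1) edits that layer and continues the forward pass.

**Definition 2.2 (Least-change abstraction).** An acyclic SCM $M_H$ is a least-change $\tau$-abstraction of $M_L$ if some context map $\gamma$ satisfies $\tau(x)=M_H^\alpha(\gamma(e))$ for every $\alpha$, including the empty one, every context $e$, and every solution $x$ of (1).

**Definition 2.3 (Orthogonal constructivity).** The mapping $\tau$ is *orthogonally constructive* if $\tau_j=\tau_j\circ\Pi_j$ for orthogonal projections $\Pi_1,\dots,\Pi_m$ with pairwise orthogonal ranges. Equivalently, it is constructive in some orthonormal basis.

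For analytic $\tau$, let $V_j$ be the span of all gradients of all components of $\tau_j$. This is the smallest subspace through whose orthogonal projection $\tau_j$ factors. Thus $\tau$ is orthogonally constructive exactly when the $V_j$ are pairwise orthogonal.

**Definition 2.4 (Composition).** Least-change interventions *preserve composition* if

$$\mathrm{Comp}:\qquad\tau(x')=\alpha\cdot\tau(x)\quad\text{for all }\alpha,\ x,\text{ and }x'\in P_\alpha(x).\tag{2}$$

They *commute* if $P_\alpha\circ P_\beta=P_\beta\circ P_\alpha$, as set-valued maps, whenever $\alpha$ and $\beta$ assign two different single variables.

Iterating (2) shows that a sequence of edits has the high-level effect of the composite intervention. For hard interventions on their restricted domains, Fan & Zhang (2026, Lemma C.3) prove that this identity is equivalent to their composition condition.

**Definition 2.5 (Alignments).** An alignment is any bijection $\varphi=(\varphi_0,\dots,\varphi_m)$ from $\mathbb R^n$ onto a product of $m+1$ sets. The component $\varphi_0$ is an unused remainder. For $1\le j\le m$, the *interchange* $I_j(x,x')$ is the state whose $j$th component is $\varphi_j(x')$ and whose other components are those of $x$.

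## 3 WHEN LEAST-CHANGE ABSTRACTION IMPLIES CONSTRUCTIVITY

Call $M_L$ *layered* if its variables are divided into ordered layers and each equation reads only the context and earlier layers.

**Theorem 1 (Consistency forces orthogonal subspaces).** *Let $\tau$ be analytic.*

*(a) Let $M_L$ be layered, let each $\tau_j$ read a single layer, and suppose the unintervened states $M_L(e)$ include a nonempty open set. If $M_L$ has a least-change $\tau$-abstraction, then $\tau$ is orthogonally constructive.*

*(b) Let $M_\theta$ be the model $x=\theta f(x)+e$, where $e\in\mathbb R^n$ and $f$ is analytic with an arbitrary acyclic graph. If $\tau$ is not orthogonally constructive, then the set of $\theta\in\mathbb R$ for which $M_\theta$ has a least-change $\tau$-abstraction has no accumulation point.*

Part (a) assumes no regularity of the mechanisms at either level, no faithfulness, and no composition condition. Part (b) lets each $\tau_j$ read all variables and lets the high-level model vary with $\theta$.

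*Proof sketch.* Suppose $Y_k$ is not a descendant of $Y_j$, and both are read from the same layer. Let $g$ and $h$ be components of $\tau_j$ and $\tau_k$. Small least-change edits travel along normal lines, so consistency gives

$$h(y+t\nabla g(y))=h(y).\tag{3}$$

Analyticity extends (3) to every real $t$, including the values at which neighboring normal lines focus. Differentiating at those values shows that each partial derivative of $h$ again satisfies (3). The whole Taylor series of $h$ is therefore constant along the line. Hence $h$ ignores the direction $\nabla g(y)$ everywhere. Appendix A gives the details.

Fan & Zhang (2026, Theorem 1) obtain every high-level DAG from one edgeless model. That model is a single layer. By Theorem 1(a), an analytic least-change abstraction of it edits each variable in its own orthogonal subspace, so no high-level variable can affect another. At the same time, sums such as $x_1+x_2$ are admitted, although strong abstraction excludes them.

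**Example 3.1 (An exceptional coupling).** Let $X_0=E_0$ and $X_j=\theta X_0^2+E_j$, with $\tau_j(x)=x_j-x_0^2$ for $j=1,2$. An edit of $\tau_1$ leaves the equation for $X_2$ in force, and conversely. At $\theta=1$, the model $Y_j=E_j$ is therefore a least-change abstraction. Both $V_1$ and $V_2$ contain the $x_0$-axis. Thus the exceptional set in (b) can be nonempty.

## 4 CHARACTERIZING CONSTRUCTIVITY WITHOUT GIVEN COORDINATES

The results of this section concern the mapping alone.

### 4.1 A NECESSARY AND SUFFICIENT CONDITION FOR ORTHOGONAL CONSTRUCTIVITY

Say that $j$ *spares* $k$ on a set $U$ if $\tau_k(y)=\tau_k(x)$ whenever $x,y\in U$ and $P_{Y_j\leftarrow\tau_j(y)}(x)=\{y\}$.

**Theorem 2 (Analytic variables).** *For analytic $\tau$, the following are equivalent:*

1. *$\tau$ is orthogonally constructive.*
2. *Least-change interventions preserve composition.*
3. *Least-change interventions commute.*
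4. *In each pair of distinct variables, at least one spares the other on some nonempty open set.*

The proof is in Appendix A. Orthogonality of gradients at each point is a weaker property. The mapping $(x_1^2-x_2^2,\,2x_1x_2)$ has it, but $V_1=V_2=\mathbb R^2$. Theorem 2 gives orthogonality between gradients at *different* points.

**Example 4.1 (Continuity is insufficient).** On $\mathbb R^2$, let $\tau_1$ be $\max(x_1,x_2)$ clipped to $[1,2]$, and let $\tau_2$ be $\min(x_1,x_2)$ clipped to $[-2,-1]$. A nontrivial least change of $\tau_1$ either raises one largest coordinate or caps both coordinates at some $a\ge1$. Neither operation changes $\tau_2$. By symmetry, (2) holds. The fiber $\{\tau_1=1\}$ contains no line, so $\tau_1$ ignores no direction. Hence $\tau$ is not constructive in any basis.

Many high-level variables are discrete. For a binary variable, we let $P_\alpha$ project onto the closure of the target region, since that region may be open.

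**Theorem 3 (Binary variables).** *Let $g:\mathbb R^n\to\mathbb R^m$ be analytic with rank $m$ everywhere, and let each boundary $S_j=\{g_j=0\}$ be connected. Suppose that $\tau_j=\mathbf 1\{g_j>0\}$ defines a surjection onto $\{0,1\}^m$. Then*

$$\boxed{\tau\text{ is orthogonally constructive}\iff\text{least-change interventions commute.}}$$

*Proof sketch.* Any two boundaries must cross. Near a crossing, commutation makes each boundary contain normal lines of the other, with constant tangent space along them. The focusing argument then applies within the boundary and shows that it is a cylinder. Appendix B contains the proof.

### 4.2 ARBITRARY ALIGNMENTS AND NEARLY LEAST CHANGES

Interchanges compose exactly under every alignment. In particular, a later edit of a variable erases an earlier one. This law can replace analyticity. Consider the condition

$$|I_j(x,x')-x|\le(1+\varepsilon)|x'-x|\qquad(x,x'\in\mathbb R^n,\ 1\le j\le m).\tag{4}$$

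The left side depends on $x'$ only through $\varphi_j(x')$. Hence (4) says exactly that each interchange is within a factor $1+\varepsilon$ of the least change achieving its target.

**Theorem 4 (Least-change interchanges are linear).**

*(a) An arbitrary alignment satisfies (4) with $\varepsilon=0$ if and only if*

$$\boxed{I_j(x,x')=x+\Pi_j(x'-x)}\tag{5}$$

*for orthogonal projections $\Pi_j$ with pairwise orthogonal ranges. In that case $\varphi_j(x)$ is an injective function of $\Pi_jx$.*

*(b) There is an absolute constant $c$ with the following property. Suppose that (4) holds with $0<\varepsilon\le1/4$ and that each $I_j(\cdot,x')$ is continuous. For every ball of radius $R$, there are orthogonal projections $\Pi_j$ such that, for all $x,x'$ in the ball and all $j\ne k$,*

$$|I_j(x,x')-x-\Pi_j(x'-x)|\le c\,\varepsilon^{1/5}\log(2n)\,R,\qquad\|\Pi_j\Pi_k\|\le c\,\varepsilon^{1/5}\log(2n).$$

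Equation (5) is the distributed interchange intervention of Geiger et al. (2024). Part (a) does not even assume measurability. Part (b) applies to every homeomorphic alignment, including invertible networks of any size, and involves no bound on derivatives.

*Proof sketch.* The fibers of $\varphi_j$ are convex, or nearly convex by a fixed-point argument. Exchanging variable $j$ between two states gives a quadrilateral. Convexity bounds the inner product at each of its four corners from above, and these four inner products sum to a square. All four therefore vanish, or nearly vanish. So edits are orthogonal to fibers, which gives (5). In the approximate case, the edit vector is nearly additive, and a lemma of Kalton replaces it by a linear map. See Appendix C.

**Proposition 4.1 (The width must enter).** *For every even $n\ge4$, some homeomorphic alignment satisfies (4) with $\varepsilon=O(1/\log n)$, while every linear map $\Pi$ has*

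$$\sup_{|x'|\le1}|I_1(0,x')-\Pi x'|\ge1/2.$$

*(Proof: Appendix D.)*

The largest $\varepsilon$ that guarantees a fixed small relative error is therefore between the orders $(\log n)^{-5}$ and $(\log n)^{-1}$.

## 5 A FINITE COMPOSITION TEST

The composition losses of Fan & Zhang (2026) use a known assignment of inputs to variables. Equation (3) gives a loss that needs neither an assignment nor a basis. Let $\tau_\xi(x)$ be jointly analytic in $x\in\mathbb R^n$ and in a parameter $\xi$ from an open subset of $\mathbb R^p$. Define

$$\ell(\xi;x,t)=\sum_{j<k}\ \sum_{g\text{ a component of }\tau_{\xi,j}}\big|\tau_{\xi,k}(x+t\nabla g(x))-\tau_{\xi,k}(x)\big|^2.$$

**Corollary 5 (Certification).** *Draw $p+1$ pairs $(x_i,t_i)$ independently from any density on $\mathbb R^{n+1}$. With probability one, simultaneously for every $\xi$,*

$$\tau_\xi\text{ is orthogonally constructive}\iff\sum_{i=1}^{p+1}\ell(\xi;x_i,t_i)=0.$$

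The parameter may thus be trained on the same checks that certify it. The proof is in Appendix D.

## 6 RELATED WORK

**Constructivity and composition.** The closest work is Fan & Zhang (2026), from which we take the use of composition as a criterion for constructivity. Massidda et al. (2024) derive constructivity for linear mappings between linear SCMs. Geiger et al. (2025) and Lorenz & Tull (2026) study the algebra of interventions. Zaghw et al. (2026) determine which changes of representation preserve all constructive abstractions on given blocks, and use a nearest-point rule within a block. In our results, no blocks are given and the subspaces are part of the conclusion.

**Linear and nonlinear representations.** Theorem 4 gives a condition on interventions that reduces the alignments of Sutter et al. (2025) to those of DAS. Park et al. (2024) start from linear representations and choose an inner product that makes separable concepts orthogonal. Park et al. (2026) study least-change steering of linear probes in information geometry. Miller et al. (2026) use nearly orthogonal features to isolate interventions, and Joshi et al. (2026) ask when interventions on representations compose. Independent mechanism analysis imposes orthogonality on Jacobians at each point (Gresele et al., 2021).

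**Geometric tools.** Continuing a straight line to its focal points is an idea familiar from cylinder theorems (Hartman & Nirenberg, 1959). Appendix C uses the Bunt–Motzkin theorem (Motzkin, 1935) and a quantitative form of the fixed-point argument of Vlasov (1961). Its four-point identity adapts the standard inequalities for projections onto convex sets (Cheney & Goldstein, 1959). Lemma C.2 is due to Kalton (2003), and we include a proof. Proposition 4.1 uses coordinatewise spirals, as in the almost isometries of Matoušková (2002). The dimension count in Corollary 5 follows the idea of Sontag (2002).

**Limitations.** The distance is Euclidean and fixed in advance; we do not treat curved geometries. Theorem 1 concerns least-change interventions, not the canonical hard interventions of the original conjecture, and it yields constructivity only after a rotation. Theorems 1–3 and Corollary 5 require exact equalities. Theorem 4 assumes (4) away from the data as well, and the projections in (b) may depend on the ball. We do not claim that the exponent $1/5$ is optimal, or that a linear alignment is always a correct explanation.

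## 7 CONCLUSION

Composition alone permits every bijective alignment, and least change alone permits every continuous readout. In the settings above, the two together force high-level variables into orthogonal linear subspaces. The structure assumed by distributed alignment search can therefore be derived from requirements on interventions.

## A PROOFS OF THEOREMS 1 AND 2

We repeatedly use the identity theorem. An analytic function on a connected analytic manifold is zero if it vanishes on a nonempty open set, or to infinite order at a point. On $\mathbb R$, an accumulation point of zeros suffices.

**Lemma A.1 (Short normal segments).** *Let $g\in C^2(\mathbb R^d)$ and $y\in C\subseteq\{g=g(y)\}$. Then $P_C(y+t\nabla g(y))=\{y\}$ for all sufficiently small $|t|$.*

*Proof.* Put $v=\nabla g(y)$. There is an $L$ such that $|\langle v,z-y\rangle|\le L|z-y|^2$ for every $z\in C$. This follows from Taylor's theorem when $|z-y|\le1$, and from Cauchy–Schwarz otherwise. Hence

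$$|y+tv-z|^2\ge|tv|^2+(1-2L|t|)\,|z-y|^2.\qquad\square$$

**Lemma A.2 (From normal lines to subspaces).** *Let $g,h$ be analytic on $\mathbb R^d$. Suppose (3) holds for all $t\in\mathbb R$ and all $y$ in a nonempty open set $U$. Then $\langle\nabla g(y),\nabla h(x)\rangle=0$ for all $x,y\in\mathbb R^d$.*

*Proof.* Fix $g$, and let $\mathcal A$ be the set of all analytic $h$ satisfying the hypothesis. For $y\in U$, write $y_t=y+t\nabla g(y)$ and let $H$ be the Hessian of $g$ at $y$. Take $h\in\mathcal A$ and an eigenvector $w$ of $H$ with eigenvalue $\mu$. Differentiating (3) in the direction $w$ gives

$$(1+t\mu)\,\langle\nabla h(y_t),w\rangle=\langle\nabla h(y),w\rangle\qquad(t\in\mathbb R).\tag{6}$$

If $\mu=0$, the two inner products agree. If $\mu\ne0$, taking $t=-1/\mu$ shows that the right side is zero. Then $\langle\nabla h(y_t),w\rangle=0$ for $t\ne-1/\mu$, and for that value too by continuity. Since $H$ is symmetric, its eigenvectors span $\mathbb R^d$. Thus $\nabla h(y_t)=\nabla h(y)$.

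It follows that $\mathcal A$ is closed under partial differentiation. Applying (3) to $\partial^\beta h$ and differentiating at $t=0$ gives

$$\langle\nabla g(y),\nabla\partial^\beta h(y)\rangle=0$$

for every multi-index $\beta$. For fixed $y\in U$, the function $x\mapsto\langle\nabla g(y),\nabla h(x)\rangle$ therefore vanishes to infinite order at $y$. It vanishes for every $x$. Analyticity in $y$ removes the restriction $y\in U$. $\square$

**Lemma A.3.** *If $\tau$ is analytic and $j$ spares $k$ on a nonempty open set $U$, then $V_j\perp V_k$.*

*Proof.* Let $g,h$ be components of $\tau_j,\tau_k$, and let $y\in U$. Apply Lemma A.1 to the fiber of $\tau_j$ through $y$. This gives (3) for small $t$, and hence for all $t$. Now apply Lemma A.2. $\square$

*Proof of Theorem 2.* Assume statement 1. Decompose $\mathbb R^n$ into the $V_j$ and their common orthogonal complement. The set $C_\alpha$ is a product of nonempty closed subsets of the targeted blocks with all the other blocks. Squared distance is additive over blocks. Thus $P_\alpha$ acts separately on the targeted blocks and fixes the rest. This proves statements 2 and 3.

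Statement 2 implies statement 4 directly. Assume statement 3, let $\alpha$ assign $Y_j$, and put $\beta=(Y_k\leftarrow\tau_k(x))$. Then

$$P_\alpha(x)=P_\alpha P_\beta(x)=P_\beta P_\alpha(x)\subseteq C_\beta,$$

which again gives statement 4. Finally, statement 4 implies statement 1 by Lemma A.3. $\square$

*Proof of Theorem 1(a).* Subspaces in different layers are orthogonal. Let $\tau_j,\tau_k$ read the same layer, and regard them as functions on that layer. By acyclicity, label them so that $Y_k$ is not a descendant of $Y_j$. The unintervened values of the layer include a nonempty open set $U$.

Take $x\in U$, produced by a context $e$. Let $\alpha$ assign $Y_j$, and let $y$ be a nearest point to $x$ in the target fiber within the layer. Keep the earlier layers at their unintervened values, put $y$ in this layer, and compute the later layers from their equations. The resulting state solves (1). Consistency for $\alpha$ and for the empty intervention gives

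$$\tau_k(y)=M_H^\alpha(\gamma(e))_k=M_H(\gamma(e))_k=\tau_k(x).$$

So $j$ spares $k$ on $U$, and Lemma A.3 applies within the layer. $\square$

*Proof of Theorem 1(b).* Suppose the set of couplings has an accumulation point, and fix two distinct variables. At each coupling in the set, one is not a descendant of the other. We may therefore label them so that $Y_k$ is not a descendant of $Y_j$ on a subset $\Theta$ that still has an accumulation point.

Let $g,h$ be components of $\tau_j,\tau_k$. For $\theta\in\Theta$ and $y\in\mathbb R^n$, choose the context $e=y+t\nabla g(y)-\theta f(y)$. For small $t$, Lemma A.1 shows that $y$ solves (1) for $\alpha=(Y_j\leftarrow\tau_j(y))$. Consistency gives

$$h\Big(M_\theta\big(y+t\nabla g(y)-\theta f(y)\big)\Big)=h(y).$$

The solution $M_\theta(e)$ is obtained by finitely many substitutions, so it is jointly analytic in $(\theta,e)$. The identity therefore extends to all $t$, and then, for fixed $(y,t)$, to all $\theta$. At $\theta=0$ it is (3). Lemma A.2 gives $V_j\perp V_k$. Since the pair was arbitrary, $\tau$ is orthogonally constructive. $\square$

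## B PROOF OF THEOREM 3

If $\tau$ is orthogonally constructive, the closed target regions are cylinders over orthogonal blocks. Their nearest-point maps act on different blocks and commute.

Conversely, assume commutation and fix $j\ne k$. Write $S=S_k$ and $S'=S_j$. The unit fields $\nu=\nabla g_k/|\nabla g_k|$ and $\nu'=\nabla g_j/|\nabla g_j|$ are analytic on $\mathbb R^n$. We will prove

$$\nu(x)\perp\nu'(x')\qquad(x\in S,\ x'\in S').\tag{7}$$

**The boundaries cross.** Both are nonempty by surjectivity. Suppose they are disjoint. By connectedness, there are signs $\sigma,\sigma'$ with $\sigma g_k>0$ on $S'$ and $\sigma'g_j>0$ on $S$. The closed set $\{\sigma g_k\le0,\ \sigma'g_j\le0\}$ then misses $S\cup S'$, so it is also open. It is not all of $\mathbb R^n$, so it is empty. This contradicts surjectivity.

Fix $p\in S\cap S'$. By the rank assumption, $\nu(p)$ and $\nu'(p)$ are independent. By the tubular neighborhood theorem, the nearest-point maps $\pi,\pi'$ onto $S,S'$ are single-valued and analytic near $p$, and their fibers are normal segments.

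**The boundary projections commute near $p$.** Take $x$ near $p$ and outside $S\cup S'$. Let $A,A'$ be the closed sides of $S,S'$ that do not contain $x$. Near $p$, the map $P_A$ equals $\pi$ outside the interior of $A$, and likewise for $A'$.

Suppose $\pi'(x)$ lies in the interior of $A$. Commutation gives $P_{A'}(\pi(x))=\{\pi'(x)\}$. Since $\pi(x)\in S$, we have $\pi(x)\ne\pi'(x)$. Hence $\pi(x)\notin A'$ and $\pi'(\pi(x))=\pi'(x)$. The nonzero vector $x-\pi(x)$ is then parallel to both $\nu(\pi(x))$ and $\nu'(\pi'(x))$, which is impossible near $p$.

By symmetry, $\pi(x)$ does not lie in the interior of $A'$. Commutation of $P_A$ and $P_{A'}$ at $x$ therefore reads

$$\pi(\pi'(x))=\pi'(\pi(x)).\tag{8}$$

By continuity, (8) holds throughout a neighborhood of $p$.

**Each boundary contains normal lines of the other.** Let $z\in S\cap S'$ be near $p$. Differentiating (8) at $z$ shows that the orthogonal projections onto the two distinct tangent hyperplanes commute. Hence $\nu(z)\perp\nu'(z)$.

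Put $\ell_z=z+\mathbb R\nu'(z)$. For $x\in\ell_z$ near $z$, equation (8) gives $\pi'(\pi(x))=z$. Thus $\pi$ maps a segment of $\ell_z$ into $\ell_z\cap S$, with derivative $1$ at $z$. So $S$ contains a segment of $\ell_z$. Since $g_k$ is analytic, $\ell_z\subseteq S$.

**The normal is constant along these lines.** Let $y\in S$ be near $p$ and put $z=\pi'(y)$. By (8), $z\in S\cap S'$. If $d$ is the signed distance to $S'$, then $\pi'=\mathrm{id}-\nabla(d^2/2)$. Hence $Q=D\pi'(y)$ is symmetric. Its range is $T_zS'$. It has rank $n-1$ and is close to the orthogonal projection onto $T_pS'$, so it is positive semidefinite.

Write $N_y=\nu(y)\nu(y)^\top$. Differentiating (8) at $y$ gives $N_zQ=QN_y$, and transposing gives $QN_z=N_yQ$. Therefore $N_zQ^2=QN_yQ=Q^2N_z$. Since $Q$ is positive semidefinite, it is a polynomial in $Q^2$, so it also commutes with $N_z$. Thus $N_yQ=N_zQ$. The vector $\nu(z)$ lies in the range of $Q$, so $N_y\nu(z)=\nu(z)$. Both normals are close to $\nu(p)$, and hence

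$$\nu(y)=\nu(\pi'(y)).\tag{9}$$

By analyticity, $\nu$ is constant on all of $\ell_z$. Put $y_t=y+t\nabla d(y)$, noting that $\nabla d(y)=\nu'(z)$. For some neighborhood $U$ of $p$, we have shown that

$$y_t\in S,\qquad\nu(y_t)=\nu(y)\qquad(y\in S\cap U,\ t\in\mathbb R).\tag{10}$$

**Tangential derivatives are constant too.** Let $\mathcal A$ be the algebra of analytic functions $h$ on $\mathbb R^n$ with $h(y_t)=h(y)$ for all $y\in S\cap U$ and all $t$. It contains the components of $\nu$. Define $\nabla^Sh=(I-\nu\nu^\top)\nabla h$.

Let $H$ be the Hessian of $d$ at $y$. By (10), $I+tH$ maps $T_yS$ into $T_{y_t}S=T_yS$. Thus $T_yS$ is spanned by eigenvectors of $H$. For $h\in\mathcal A$, differentiating along $S$ gives (6) for each such eigenvector. The argument following (6) gives $\nabla^Sh(y_t)=\nabla^Sh(y)$. So the components of $\nabla^Sh$ belong to $\mathcal A$.

**The boundary is a cylinder.** Fix $z\in S\cap S'\cap U$ and $t\in\mathbb R$, and put $u=\nu'(z)$. For $w\in T_zS$, consider the bounded analytic field $X_w=(I-\nu\nu^\top)w$, which is tangent to $S$. Let $c_w$ and $\tilde c_w$ be its integral curves from $z$ and from $z+tu$.

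The components of $X_w$ lie in $\mathcal A$. Differentiation along $X_w$ is the operator $h\mapsto\langle\nabla^Sh,w\rangle$, which preserves $\mathcal A$. The two curves therefore have equal derivatives of every positive order at time zero. They are analytic, so $\tilde c_w=c_w+tu$.

The map $w\mapsto c_w(1)$ has the identity as its derivative at $0$. Its image thus contains a neighborhood of $z$ in $S$. On this neighborhood $g_k(\cdot+tu)$ vanishes, and by connectedness it vanishes on all of $S$. Since $t$ was arbitrary, $u\perp\nu(x)$ for every $x\in S$.

By (9) with the two boundaries exchanged, every normal of $S'$ near $p$ is such a vector $u$. Analytic continuation over the connected manifold $S'$ proves (7).

**Conclusion.** Let $W_j$ be the span of the normals of $S_j$. By (7), these subspaces are pairwise orthogonal. A constant field $w\perp W_j$ is tangent to the closed hypersurface $S_j$, so its flow preserves $S_j$. Every line in the direction $w$ therefore lies in $S_j$ or avoids it. In both cases $\tau_j$ is constant on the line. Hence $\tau_j$ factors through the orthogonal projection onto $W_j$. $\square$

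## C PROOF OF THEOREM 4

Fix $j$ and put $\lambda=1+\varepsilon$. Write $I=I_j$ and $C_b=\{\varphi_j=b\}$. Let $E_b(x)$ be $x$ with its $j$th aligned component replaced by $b$. Then $E_b$ maps into $C_b$, fixes $C_b$, and satisfies

$$E_bE_a=E_b,\qquad|E_bx-x|\le\lambda\operatorname{dist}(x,C_b).\tag{11}$$

The inequality shows that $C_b$ is closed. A *chord* is a difference $z-z'$ of two points in one fiber. An *edit vector* is a difference $w-w'$ with $w'=E_aw$ for some $a$. An edit vector for one variable is a chord for every other variable.

Define

$$\Gamma(x,z)=\langle x-I(x,z),\,z-I(x,z)\rangle.$$

**Lemma C.1 (Four points).** *For any $w,z$, put $p=I(w,z)$ and $q=I(z,w)$. Then*

$$\Gamma(w,z)+\Gamma(q,p)+\Gamma(p,q)+\Gamma(z,w)=|p+q-w-z|^2\ge0.\tag{12}$$

*For an edit vector $w-w'$ and a chord $z-z'$,*

$$\langle w-w',z-z'\rangle=\Gamma(w,z)-\Gamma(w,z')-\Gamma(w',z)+\Gamma(w',z').\tag{13}$$

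*Proof.* By (11), $I(q,p)=z$ and $I(p,q)=w$. Put $u=w-p$ and $v=q-z$. The four terms in (12) are $\langle u,z-p\rangle$, $-\langle v,z-p\rangle$, $-\langle u,q-w\rangle$, and $\langle v,q-w\rangle$. Their sum is $|v-u|^2$. In (13), all four interchanges are the same point, and the identity follows by expanding. $\square$

### C.1 THE EXACT CASE

Assume $\varepsilon=0$. We first show that nearest points are unique. Let $x\in C_a$, and let $y$ be any nearest point of $C_b$. For $0<s\le1$, the point $x_s=x+s(y-x)$ has $y$ as its unique nearest point in $C_b$. Hence $E_bx_s=y$, and so $E_ay=E_ax_s$. Since $|E_ax_s-x_s|\le|x-x_s|$, letting $s\to0$ gives $E_ay=x$. Therefore $y=E_by=E_bE_ay=E_bx$.

The Bunt–Motzkin theorem states that a subset of Euclidean $\mathbb R^n$ is convex if every point has a unique nearest point in it. So each $C_b$ is convex, and $E_b$ is the projection onto it. This gives $\Gamma\le0$. By (12), $\Gamma=0$. By (13), every edit vector is orthogonal to every chord.

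Let $\Pi_j$ project onto the span of the edit vectors. For $y=I(x,x')$, the vector $y-x$ is an edit vector and $x'-y$ is a chord. Thus $y-x=\Pi_j(x'-x)$, which is (5). The ranges for different variables are orthogonal, because edit vectors for one are chords for the other. Also, $\varphi_j(x)=\varphi_j(x')$ exactly when $I(x,x')=x$, that is, when $\Pi_jx=\Pi_jx'$. Conversely, (5) implies (4) with $\varepsilon=0$. $\square$

### C.2 NEARLY ADDITIVE MAPS

**Lemma C.2 (Kalton).** *Let $\Omega:\mathbb R^n\to\mathbb R^n$ be continuous, with $\Omega(sx)=s\Omega(x)$ for all real $s$ and*

$$|\Omega(x+y)-\Omega(x)-\Omega(y)|\le|x|+|y|.$$

*Then some linear $T$ satisfies $|\Omega(x)-Tx|\le\sqrt2\,\lceil\log_2(n^2+1)\rceil\,|x|$ for all $x$.*

*Proof.* Choose $T$ minimizing $\max_{|x|=1}|\Omega(x)-Tx|^2$, and call the minimum $D$. At a minimizer, zero lies in the convex hull of the gradients with respect to $T$ at the maximizing points. By Carathéodory's theorem, there are $N\le n^2+1$ unit vectors $x_i$ and probability weights $\mu_i$ with

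$$D=\min_{T'\text{ linear}}\sum_i\mu_i|\Omega(x_i)-T'x_i|^2.$$

Take independent centered Gaussians $\zeta_i$ with variances $\mu_i$. Put $G=\sum_i\zeta_ix_i$ and $F=\sum_i\zeta_i\Omega(x_i)$. The displayed sum equals $\mathbb E|F-T'G|^2$. Since $(F,G)$ is jointly Gaussian, the best mean-square predictor of $F$ from $G$ is linear. Hence $D\le\mathbb E|F-\Omega(G)|^2$.

Place the vectors $\zeta_ix_i$ at the leaves of a binary tree of depth $\lceil\log_2N\rceil$, padding with zeros. At an internal node, let $G',G''$ be the sums below its two children, and put $\Delta=\Omega(G')+\Omega(G'')-\Omega(G'+G'')$. These terms sum to $F-\Omega(G)$.

Within one level, the terms are independent. They are centered because $\Omega$ is odd. Each has $\mathbb E|\Delta|^2\le2\mathbb E|G'|^2+2\mathbb E|G''|^2$. Their sum therefore has second moment at most $2\sum_i\mu_i=2$. The triangle inequality over levels gives $\sqrt D\le\sqrt2\lceil\log_2N\rceil$. $\square$

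### C.3 THE APPROXIMATE CASE

The hypotheses are invariant under translations and dilations, so take the ball to be the closed unit ball $B$. Put

$$\eta=\sqrt{\lambda^2-1}\le3/4,\qquad\delta=\varepsilon^{2/5},\qquad\rho=\varepsilon^{1/5}\log(2n).$$

Below, $c$ denotes an absolute constant that may change between lines. If $\rho\ge1$, the choice $\Pi_j=0$ suffices. Assume $\rho<1$.

**Fibers nearly contain their midpoints.** Let $y,z\in C_b$ have midpoint $o$, and put $\sigma=|y-z|/2$. We claim that

$$\operatorname{dist}(o,C_b)\le\eta\sigma.\tag{14}$$

Assume $o\notin C_b$ and put $r=\sigma/\eta$. The map

$$x\mapsto o+r\,\frac{o-E_bx}{|o-E_bx|}$$

is a continuous self-map of the closed ball of radius $r$ about $o$. By Brouwer's theorem it has a fixed point $x$. Then $|x-o|=r$, and $o$ lies on the segment from $E_bx$ to $x$. The average of $|x-y|^2$ and $|x-z|^2$ is $r^2+\sigma^2$. Hence

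$$r+\operatorname{dist}(o,C_b)\le|x-E_bx|\le\lambda\sqrt{r^2+\sigma^2}=r+\eta\sigma,$$

which proves (14).

**An upper bound on $\Gamma$.** Take any $x$ and any $z\in C_b$. Put $y=E_bx$ and $u=x-y$. Starting from $z_0=z$, use (14) to choose $z_{i+1}\in C_b$ within $\eta|z_i-y|/2$ of $(y+z_i)/2$. The vectors $w_i=2^i(z_i-y)$ satisfy $|w_{i+1}-w_i|\le\eta|w_i|$.

Choose $l$ with $1/\eta\le2^l<2/\eta$. Then $l\eta\le\eta\log_2(2/\eta)<\ln3$. So $|w_i|\le3|w_0|$ for $i\le l$, and $|w_l-w_0|\le3l\eta|w_0|$. By (11),

$$|u|^2/\lambda^2\le|x-z_l|^2=|u|^2-2^{1-l}\langle u,w_l\rangle+4^{-l}|w_l|^2.$$

Since $1-\lambda^{-2}\le\eta^2$, this gives $\langle u,w_l\rangle\le\eta|u|^2+\tfrac92\eta|w_0|^2$. Therefore

$$\Gamma(x,z)=\langle u,w_0\rangle\le c\,\eta\log(2/\eta)\,(|u|^2+|w_0|^2)\le c\,\delta\,|x-z|^2.\tag{15}$$

The last step uses $\eta\le\tfrac32\sqrt\varepsilon$, $|u|\le\lambda|x-z|$, and $|w_0|\le(1+\lambda)|x-z|$.

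**Edits are nearly orthogonal to chords.** If $w,z\in4B$, the points $p,q$ of Lemma C.1 lie in $14B$. By (15), each term in (12) is at most $c\delta$. Their sum is nonnegative, so $|\Gamma(w,z)|\le c\delta$.

Let $\mathcal W$ and $\mathcal N$ be the symmetric convex hulls of the edit vectors and of the chords, respectively, with both endpoints in $4B$. By (13),

$$|\langle v,v'\rangle|\le c\delta\qquad(v\in\mathcal W,\ v'\in\mathcal N).\tag{16}$$

In particular,

$$v\in s\mathcal W\cap s\mathcal N\quad\Longrightarrow\quad|v|\le cs\sqrt\delta.\tag{17}$$

**A linear approximation.** Let $b=\varphi_j(0)$ and $u(x)=x-E_bx$. For a unit vector $x$, we have $u(x)\in\mathcal W$ and $x-u(x)=E_bx-0\in\mathcal N$. Define $\Omega(0)=0$ and

$$\Omega(x)=\tfrac12|x|\,\big(u(x/|x|)-u(-x/|x|)\big).$$

This map is continuous and homogeneous, with $|\Omega(x)|\le\lambda|x|$. It satisfies

$$\Omega(x)\in|x|\mathcal W,\qquad x-\Omega(x)\in|x|\mathcal N.\tag{18}$$

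By (18), the vector $\Omega(x+y)-\Omega(x)-\Omega(y)$ lies in $s\mathcal W\cap s\mathcal N$ for $s=2(|x|+|y|)$. By (17), Lemma C.2 applies to $\Omega/(c\sqrt\delta)$. It gives a linear $T$ with $|\Omega(x)-Tx|\le c\rho|x|$. In particular, $\|T\|\le c$.

**An orthogonal projection.** Equations (16) and (18) now give $\|T^\top(\mathrm{id}-T)\|\le c\rho$. So the symmetric matrix $G=T^\top T$ is within $c\rho$ of $T^\top$, and hence also of $T$. It follows that $\|G-G^2\|\le c\rho$. Let $\Pi_j$ be the spectral projection of $G$ for the eigenvalues at least $1/2$. Then $\|G-\Pi_j\|\le2\|G-G^2\|$, and therefore

$$|\Omega(x)-\Pi_jx|\le c\rho|x|.\tag{19}$$

For $x,x'\in B$, the point $y=I(x,x')$ lies in $4B$. Thus $y-x\in\mathcal W$ and $x'-y\in\mathcal N$. By (18), the vector

$$\Omega(x'-x)-(y-x)=(x'-y)-\big[(x'-x)-\Omega(x'-x)\big]$$

lies in $3\mathcal W\cap3\mathcal N$. Equations (17) and (19) give $|y-x-\Pi_j(x'-x)|\le c\rho$.

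Finally, restore the variable indices. For $k\ne j$, we have $\mathcal W_j\subseteq\mathcal N_k$. Hence $|\langle\Omega_j(x),\Omega_k(x')\rangle|\le c\delta$ for $x,x'\in B$. By (19), $\|\Pi_j\Pi_k\|\le c\rho$. $\square$

## D PROOFS OF PROPOSITION 4.1 AND COROLLARY 5

*Proof of Proposition 4.1.* Write $n=2N$, identify $\mathbb R^n$ with $\mathbb C^N$, and put $\kappa=\pi/\ln N$. Define $s(z)=ze^{i\kappa\ln|z|}$, with $s(0)=0$. In polar frames its derivative is a shear of size $\kappa$. Its inverse has the same form with $-\kappa$. Both maps are therefore $(1+\kappa)$-Lipschitz, as are the coordinatewise map $\Phi=(s,\dots,s)$ and its inverse.

Take $\varphi_0=\operatorname{Re}\Phi$ and $\varphi_1=\operatorname{Im}\Phi$. Then

$$|I_1(x,x')-x|\le(1+\kappa)|\varphi_1(x')-\varphi_1(x)|\le(1+\kappa)^2|x'-x|.$$

So (4) holds with $\varepsilon=2\kappa+\kappa^2$.

For a real coordinate vector $e_r$, we have $\Phi(e_r)=e_r$, so $I_1(0,e_r)=0$. For $v=N^{-1/2}\sum_r\pm e_r$, we have $\Phi(v)=-iv$, so $I_1(0,v)=v$. Suppose a real-linear $\Pi$ has error $a<1$ on the unit ball. Then $|\Pi e_r|\le a$ and $|\Pi v|\ge1-a$. Averaging over the signs gives

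$$(1-a)^2\le\mathbb E|\Pi v|^2=\frac1N\sum_r|\Pi e_r|^2\le a^2.$$

Hence $a\ge1/2$. $\square$

*Proof of Corollary 5.* If $\tau_\xi$ is orthogonally constructive, then $\ell(\xi;\cdot)$ is identically zero. Lemma A.2 gives the converse. Put $N=p+1$ and $s_i=(x_i,t_i)$. It remains to show that, almost surely, no nonzero function $\ell(\xi;\cdot)$ vanishes at all the $s_i$.

A nonzero analytic function vanishes to finite order at each of its zeros. For any offending $(\xi,s_1,\dots,s_N)$, there are therefore multi-indices $\beta_i$ with

$$\partial_s^{\beta_i}\ell(\xi;s_i)=0,\qquad\nabla_s\partial_s^{\beta_i}\ell(\xi;s_i)\ne0\qquad(1\le i\le N).$$

For fixed multi-indices, these $N$ equations have independent gradients, because they involve different $s_i$. They define a manifold of dimension $p+N(n+1)-N=N(n+1)-1$. Its projection to the space of $(s_1,\dots,s_N)$ has Lebesgue measure zero. There are countably many choices of multi-indices, so the union of these projections is also null. $\square$
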